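\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A Complete Characterization of Universal Connectedness\\ of Solutions to Integer Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An integer linear system (ILS) is a system of linear inequalities in bounded integer variables.
Its solution graph joins two feasible solutions when they differ in exactly one variable.
A coefficient matrix is universally connected if every right-hand side vector gives a connected solution graph.
Shigenobu and Kamiyama characterized the universally connected $m\times n$ matrices by elimination orderings when $m\le3$ or $n\le2$.
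They later showed that the absence of a certain forbidden pattern is always necessary, and that it is sufficient for these sizes and for $(m,n)=(4,3)$. They left its sufficiency in general open.
We first prove that it is sufficient for all $m$ and $n$.
It is also equivalent to the existence of a generalized elimination ordering, and it forces the distance in the solution graph to equal the Hamming distance.
Next, we determine the largest complexity index of a universally connected matrix of each size.
We then determine, for each $r$, the sign patterns that guarantee connectedness when $r$ variables may change at once.
Finally, we show that universal connectedness can be tested in linear time.
\end{abstract}

\section{Introduction}
An integer linear system (ILS) is given by a real $m\times n$ matrix $A$, a real vector $b$, and a positive integer $d$.
Its feasible solutions are the vectors $x\in\{0,1,\dots,d\}^n$ with $Ax\ge b$.
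They are the vertices of the solution graph, in which two vectors are adjacent when they differ in exactly one coordinate.
The matrix $A$ is called universally connected if this graph is connected for every $b$.

We ask which matrices are universally connected.
Having an elimination ordering (EO) is sufficient. (Section~\ref{sec:pre} contains the definitions.)
Shigenobu and Kamiyama~\cite{SK1} proved that an EO is also necessary when $m\le3$ or $n\le2$, and that it is not necessary for any other size.
In a subsequent paper~\cite{SK2}, they proved that a universally connected matrix has no forbidden pattern.
They proved the converse when $m\le3$, $n\le2$, or $(m,n)=(4,3)$, and stated the general converse as an open problem.

We obtain four results.
First, we solve this problem: a matrix of any size is universally connected if and only if it has no forbidden pattern (Theorem~\ref{thm:char}).
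The same theorem shows that a relaxation of an EO, which we call a splitting ordering, is necessary and sufficient, and that any two solutions are then joined by a path that changes each variable at most once.
Second, we determine exactly how far a universally connected matrix can be from having an EO, as measured by the complexity index (Theorem~\ref{thm:index}).
Both theorems of~\cite{SK1} can be read off from the resulting formula.
Third, we characterize the sign patterns that guarantee connectedness when a step may change up to $r$ variables (Theorem~\ref{thm:radius}).
Fourth, we give algorithms for recognition, shortest paths, and feasibility (Theorem~\ref{thm:alg}).

Kimura and Makino~\cite{KM} defined the complexity index of an ILS, extending an index of Boros, Crama, Hammer, and Saks~\cite{BCHS} for the Boolean satisfiability problem (SAT).
They showed that a matrix has an EO exactly when its index is less than $1$~\cite[Lemma~3]{KM}.
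Kimura and Suzuki~\cite{KS} showed that such matrices are universally connected.

The sign patterns in our characterization have appeared in commutative algebra.
If every column has entries of both signs, their transposes are the mixed dominating matrices of Fischer and Shapiro~\cite{FS}, who used them to study when a lattice basis generates its lattice ideal.
That question can be read as one about connectedness for integer matrices and unbounded variables.
The combinatorial equivalence of (ii) and (iii) in Theorem~\ref{thm:char} is in essence the decomposition theorem of Fischer, Morris, and Shapiro~\cite{FMS1}, who also recognized these matrices in polynomial time~\cite{FMS2}.
We derive it from Kotzig's theorem on unique perfect matchings~\cite{Kotzig}, since this route also gives linear-time recognition.
Retor\'e~\cite{Retore} and Nguyen~\cite{Nguyen} used perfect matchings in the same way for proof nets.

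Solution graphs are the basic objects of reconfiguration, where one asks whether one solution can be transformed into another by small steps (see~\cite{Ito}, and~\cite{GKMP} for SAT).
For each $\gamma>1$, reconfiguration of ILSs of index at most $\gamma$ is PSPACE-complete~\cite{KS}, and feasibility is strongly NP-complete~\cite{KM}.
Universally connected matrices turn out to have unbounded index, although for fixed $d$ both problems are solvable in polynomial time on them.

The statement marked with $\star$ is known. We prove it in the appendix to keep the paper self-contained.

\section{Preliminaries}\label{sec:pre}
We write $[n]:=\{1,\dots,n\}$.
A positive integer $d$ is fixed, and $D:=\{0,1,\dots,d\}$.
The sign of a real number $a$ is $\sgn(a)\in\{-1,0,1\}$, and the sign pattern $\sgn(A)$ of a matrix $A=(a_{ij})$ is taken entrywise.
The submatrix with row set $I$ and column set $J$ is $A[I,J]$.
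A graph without vertices counts as connected.

\begin{definition}[Solution graph]
For $A\in\mathbb{R}^{[m]\times[n]}$ and $b\in\mathbb{R}^{[m]}$, let $R(A,b):=\{x\in D^{[n]}:Ax\ge b\}$.
Let $\dist(x,y):=|\{j:x_j\ne y_j\}|$ be the Hamming distance.
For a positive integer $r$, the graph $G_r(A,b)$ has vertex set $R(A,b)$, and distinct vertices $x,y$ are adjacent if $\dist(x,y)\le r$.
The solution graph is $G(A,b):=G_1(A,b)$.
We call $A$ universally connected if $G(A,b)$ is connected for all $b\in\mathbb{R}^{[m]}$.
\end{definition}

The substitution $x_j\mapsto d-x_j$ negates the column $j$, translates $b$, and preserves Hamming distances (cf.~\cite{KS}).
Hence we may negate columns freely in statements about connectedness for all $b$.

The forbidden patterns in the next definition are those of~\cite{SK2}.

\begin{definition}[Conflict cycle and forbidden pattern]
A conflict cycle of length $\lambda\ge2$ in $A$ is a sequence $(i_1,j_1,\dots,i_\lambda,j_\lambda)$ of distinct rows $i_k$ and distinct columns $j_k$ such that
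\[
a_{i_kj_k}\,a_{i_{k+1}j_k}<0\qquad(k\in[\lambda]).
\]
Subscripts are read modulo $\lambda$.
It is a forbidden pattern if, in addition, $a_{i_\ell j_k}=0$ whenever $i_\ell\notin\{i_k,i_{k+1}\}$.
\end{definition}

We now define splitting, of which elimination is a special case.

\begin{definition}[Splitting and elimination]\label{def:split}
A matrix with row set $I$ and column set $J$ can be split at $j\in J$ if there are partitions $I=I_1\cup I_2$ and $J\setminus\{j\}=J_1\cup J_2$, possibly with empty parts, satisfying the following conditions.
\begin{enumerate}[(i)]
\item $a_{ij}\ge0$ for all $i\in I_1$, and $a_{ij}\le0$ for all $i\in I_2$.
\item All entries of $A[I_1,J_2]$ and $A[I_2,J_1]$ are zero.
\end{enumerate}
It can be eliminated at $j$ if this is possible with $J_1=\emptyset$ or $J_2=\emptyset$.
\end{definition}

A split with $J_1=\emptyset$ exists exactly when no row with $a_{ij}>0$ has another nonzero entry, and symmetrically for $J_2=\emptyset$.
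Thus elimination has the same meaning as in~\cite{SK1}.

\begin{definition}[Splitting ordering and elimination ordering]
An ordering $(j_1,\dots,j_n)$ of $[n]$ is a splitting ordering (resp.\ an EO) of $A\in\mathbb{R}^{[m]\times[n]}$ if, for each $k\in[n]$, the matrix $A[[m],\{j_k,\dots,j_n\}]$ can be split (resp.\ eliminated) at $j_k$.
\end{definition}

\begin{definition}[Complexity index~\cite{KM}]
For $\alpha\in[0,1]^{[n]}$, the load of the row $i$ is
\[
\sum_{j:\,a_{ij}>0}\alpha_j+\sum_{j:\,a_{ij}<0}(1-\alpha_j).
\]
The complexity index $Z(A)$ is the minimum over $\alpha$ of the largest load of a row.
\end{definition}

Our last definition attaches directed graphs to a matrix.

\begin{definition}[Sign digraph and classes]
For a real matrix $W=(w_{ij})$, the digraph $\Gamma(W)$ has one vertex for each row and one for each column.
It has the arc $j\to i$ if $w_{ij}>0$, and the arc $i\to j$ if $w_{ij}<0$.
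For $\sigma\in\{-1,1\}^{[n]}$, let $A^\sigma:=(\sigma_ja_{ij})$.
The $\sigma$-classes of $A$ are the classes of the smallest equivalence relation on $[n]$ in which any two columns on a common directed cycle of $\Gamma(A^\sigma)$ are equivalent.
Let $\rho(A)$ be the largest size of a $\sigma$-class over all $\sigma$.
\end{definition}

Cycles, directed or not, have no repeated vertices.

\subsection{Our contribution}

Our main result is the following characterization.

\begin{theorem}\label{thm:char}
For all positive integers $m,n,d$ and all $A\in\mathbb{R}^{[m]\times[n]}$, the following are equivalent.
\begin{enumerate}[(i)]
\item $A$ is universally connected.
\item $A$ has no forbidden pattern.
\item $A$ has a splitting ordering.
\item For all $b\in\mathbb{R}^{[m]}$ and $s,t\in R(A,b)$, the graph $G(A,b)$ has a path of length $\dist(s,t)$ from $s$ to $t$.
\end{enumerate}
\end{theorem}

In particular, universal connectedness depends only on $\sgn(A)$, and it does not depend on $d$.
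The implication from (i) to (ii) is~\cite[Theorem~1]{SK2}. Its converse is the problem left open there.

Let $\varphi\colon[1,\infty)\to\mathbb{R}$ be the function that interpolates $\log_2$ linearly between powers of two:
\[
\varphi(x):=h-1+\frac{x}{2^h},\qquad\text{where }h=\lfloor\log_2x\rfloor .
\]

\begin{theorem}\label{thm:index}
For all positive integers $m,n$, the maximum of $Z(A)$ over the universally connected matrices $A\in\mathbb{R}^{[m]\times[n]}$ equals
\[
\tfrac12\,\varphi(\min\{m,n+1\}).
\]
\end{theorem}

This value is less than $1$ exactly when $m\le3$ or $n\le2$.
Since $Z(A)<1$ is equivalent to having an EO, Theorem~\ref{thm:index} contains Theorems~1 and~2 of~\cite{SK1}.

\begin{theorem}\label{thm:radius}
Let $A\in\mathbb{R}^{[m]\times[n]}$, and let $r$ be a positive integer.
Then $\rho(A)\le r$ if and only if $G_r(A',b)$ is connected for all matrices $A'$ with $\sgn(A')=\sgn(A)$ and all $b\in\mathbb{R}^{[m]}$.
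\end{theorem}

In the last theorem, $A$ is given by the list of its $\nu$ nonzero entries, and arithmetic operations and comparisons take unit time.

\begin{theorem}\label{thm:alg}
Whether $A\in\mathbb{R}^{[m]\times[n]}$ is universally connected can be decided in $O(m+n+\nu)$ time.
If it is, then the following hold for every $b$.
\begin{enumerate}[(i)]
\item A shortest path between two given vertices of $G(A,b)$, represented by its sequence of changes, can be found in $O(m+n+\nu)$ time.
\item A vector in $R(A,b)$ can be found, or shown not to exist, in $(m+n)^{O(1)}(n+1)^{\log_2(\kappa+1)}$ time, where $\kappa:=\lceil\log_2(d+2)\rceil$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm:char}}
We compare each of the four conditions with the absence of a conflict cycle.

\subsection{Conflict cycles}

\begin{lemma}\label{lem:shortest}
A shortest conflict cycle of $A$ is a forbidden pattern.
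Hence $A$ has a conflict cycle if and only if it has a forbidden pattern.
\end{lemma}
\begin{proof}
Suppose that a shortest conflict cycle $(i_1,j_1,\dots,i_\lambda,j_\lambda)$ is not a forbidden pattern.
After a cyclic shift, $a_{i_\ell j_\lambda}\ne0$ for some $\ell$ with $1<\ell<\lambda$.
Since $a_{i_1j_\lambda}$ and $a_{i_\lambda j_\lambda}$ have opposite signs, one of them has the sign opposite to $a_{i_\ell j_\lambda}$.
Accordingly, one of
\[
(i_1,j_1,\dots,i_{\ell-1},j_{\ell-1},i_\ell,j_\lambda),\qquad
(i_\ell,j_\ell,\dots,i_\lambda,j_\lambda)
\]
is a conflict cycle.
Their lengths $\ell$ and $\lambda-\ell+1$ are both less than $\lambda$, a contradiction.
\end{proof}

In view of Lemma~\ref{lem:shortest}, the next lemma restates~\cite[Theorem~1]{SK2}.

\begin{lemma}[$\star$]\label{lem:necessary}
If $A$ has a conflict cycle, then $A$ is not universally connected.
\end{lemma}

\subsection{Ordering Lemma}
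To move between two solutions, we schedule the changes so that every row receives all its gains before any of its losses.
A topological order provides one schedule that works for all rows.

\begin{lemma}[Ordering Lemma]\label{lem:order}
Let $W=(w_{ij})$ be a real matrix such that $\Gamma(W)$ has no directed cycle.
Then the columns of $W$ have an ordering $(j_1,\dots,j_p)$ such that, for every row $i$ and every $k\in[p]$,
\[
\sum_{\ell=1}^{k}w_{ij_\ell}\ \ge\ \min\Bigl\{0,\ \sum_{\ell=1}^{p}w_{ij_\ell}\Bigr\}.
\]
\end{lemma}
\begin{proof}
List the columns as they appear in a topological order of $\Gamma(W)$.
If $w_{ij}>0>w_{ij'}$, then $j\to i\to j'$ is a directed path, so $j$ precedes $j'$.
Fix $i$ and $k$.
If none of the first $k$ entries of the row $i$ is negative, then their sum is at least $0$.
Otherwise none of the later entries is positive, and the sum of the first $k$ entries is at least the sum of the whole row.
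\end{proof}

\begin{lemma}\label{lem:path}
If $A$ has no conflict cycle, then condition (iv) of Theorem~\ref{thm:char} holds.
\end{lemma}
\begin{proof}
Let $s,t\in R(A,b)$ and $J:=\{j:s_j\ne t_j\}$.
Define $W\in\mathbb{R}^{[m]\times J}$ by $w_{ij}:=a_{ij}(t_j-s_j)$.
Suppose that $\Gamma(W)$ has a directed cycle
\[
i_1\to j_1\to i_2\to\dots\to i_\lambda\to j_\lambda\to i_1 .
\]
Then $w_{i_kj_k}<0<w_{i_{k+1}j_k}$ for all $k$.
This gives $\lambda\ge2$ and $a_{i_kj_k}a_{i_{k+1}j_k}<0$, so $A$ has a conflict cycle, a contradiction.

We may therefore order $J$ as in Lemma~\ref{lem:order}.
Starting from $s$, we replace $s_j$ by $t_j$ for each $j\in J$ in this order.
Every vector $u$ obtained on the way belongs to $D^{[n]}$ and satisfies
\[
(Au)_i\ \ge\ (As)_i+\min\{0,(At)_i-(As)_i\}=\min\{(As)_i,(At)_i\}\ \ge\ b_i\qquad(i\in[m]).
\]
These vectors form a path of length $|J|=\dist(s,t)$ in $G(A,b)$.
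\end{proof}

\subsection{Splitting orderings}
We define an undirected graph $H(A)$.
Each column $j$ gives two vertices $j^+,j^-$ and a column edge $j^+j^-$.
Each nonzero row $i$ gives two vertices $i',i''$ and a row edge $i'i''$.
These edges form a perfect matching $M$.
In addition, we join both $i'$ and $i''$ to $j^+$ if $a_{ij}>0$, and to $j^-$ if $a_{ij}<0$.

\begin{lemma}\label{lem:matching}
The matrix $A$ has no conflict cycle if and only if $M$ is the only perfect matching of $H(A)$.
\end{lemma}
\begin{proof}
A second perfect matching exists exactly when $H(A)$ has a cycle whose edges are alternately in and outside $M$.
Every edge outside $M$ joins an end of a row edge to an end of a column edge.
Hence the edges of $M$ on such a cycle correspond to a sequence $(i_1,j_1,\dots,i_\lambda,j_\lambda)$ of distinct rows and distinct columns.
The cycle enters the edge $j_k^+j_k^-$ at one end from the row $i_k$, and leaves it at the other end toward the row $i_{k+1}$.
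Thus $a_{i_kj_k}a_{i_{k+1}j_k}<0$.
This also forces $\lambda\ge2$, so the sequence is a conflict cycle.

Conversely, take a conflict cycle.
For each $k$, go from $i_k'$ to $i_k''$, then along the column edge of $j_k$ starting at the end adjacent to $i_k''$, and then to $i_{k+1}'$.
This traces an alternating cycle.
\end{proof}

We use Kotzig's theorem~\cite{Kotzig} (see also~\cite[Theorem~2.3]{Nguyen}): if a nonempty finite graph has exactly one perfect matching, then some edge of that matching is a bridge.

\begin{lemma}\label{lem:split}
The matrix $A$ has no conflict cycle if and only if it has a splitting ordering.
\end{lemma}
\begin{proof}
Suppose that $A$ has at least one column and no conflict cycle.
By Lemma~\ref{lem:matching} and Kotzig's theorem, $M$ contains a bridge of $H(A)$.
Every row edge lies on a triangle, so the bridge is a column edge $j^+j^-$.
Delete it, and let $K$ be the component containing $j^+$. Then $j^-\notin K$.
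Let $I_1$ and $J_1$ be the sets of rows and columns whose edges lie in $K$.
Put $I_2:=[m]\setminus I_1$ and $J_2:=[n]\setminus(J_1\cup\{j\})$.

If $a_{ij}>0$, then $i\in I_1$, and if $a_{ij}<0$, then $i\in I_2$.
If $a_{ik}\ne0$ and $k\ne j$, then the edges of $i$ and $k$ lie in the same component.
Thus both conditions of Definition~\ref{def:split} hold, and $A$ can be split at $j$.
Deleting the column $j$ creates no conflict cycle, so repeating the argument gives a splitting ordering.

Conversely, suppose that $A$ has both a splitting ordering and a conflict cycle $(i_1,j_1,\dots,i_\lambda,j_\lambda)$.
We may assume that $j_\lambda$ comes first among $j_1,\dots,j_\lambda$ in the ordering.
Consider the split at $j_\lambda$.
Each of the columns $j_1,\dots,j_{\lambda-1}$ has all its nonzero entries in a single part of the row partition.
Hence $i_1,\dots,i_\lambda$ all lie in the same part.
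This contradicts $a_{i_\lambda j_\lambda}a_{i_1j_\lambda}<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
By Lemmas~\ref{lem:shortest} and~\ref{lem:split}, each of (ii) and (iii) is equivalent to the absence of a conflict cycle.
This absence implies (iv) by Lemma~\ref{lem:path}, and (iv) implies (i).
Finally, (i) excludes a conflict cycle by Lemma~\ref{lem:necessary}.
\end{proof}

\section{Proof of Theorem \ref{thm:index}}
The function $\varphi$ is continuous and has slope $2^{-h}$ on $[2^h,2^{h+1}]$.
It is therefore increasing, concave, and affine between consecutive integers.
Moreover, $\varphi(1)=0$ and $\varphi(2x)=\varphi(x)+1$.
For positive integers $p,q$, it follows that
\begin{equation}\label{eq:phi}
\frac12\left(\frac{\varphi(p)}2+\frac{\varphi(q)}2+1\right)
\le\frac12\left(\varphi\Bigl(\frac{p+q}2\Bigr)+1\right)=\frac{\varphi(p+q)}2,
\end{equation}
with equality if $|p-q|\le1$.
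In this section we allow matrices with at least one row and no columns. Their index is $0$.

\subsection{Upper bound}
\begin{lemma}\label{lem:upper}
If $A\in\mathbb{R}^{[m]\times[n]}$ has no conflict cycle, then $Z(A)\le\varphi(N)/2$, where $N:=\min\{m,n+1\}$.
\end{lemma}
\begin{proof}
We use induction on $n$. The case $n=0$ is clear.
For $n\ge1$, Lemma~\ref{lem:split} gives a split of $A$ at some column $j$, with parts $I_1,I_2,J_1,J_2$.

If $I_2=\emptyset$, we set $\alpha_j:=0$, and if $I_1=\emptyset$, we set $\alpha_j:=1$.
In both cases the column $j$ contributes to no load, and the claim follows by induction after deleting it.

Suppose that $I_1$ and $I_2$ are nonempty.
For $k\in\{1,2\}$, put
\[
z_k:=Z(A[I_k,J_k]),\qquad N_k:=\min\{|I_k|,|J_k|+1\}.
\]
Then $z_k\le\varphi(N_k)/2$ by induction.
Since $|I_1|+|I_2|=m$ and $|J_1|+|J_2|=n-1$, we have $N_1+N_2\le N$.
On $J_k$, choose $\alpha$ optimally for $A[I_k,J_k]$.
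The loads are then at most $z_1+\alpha_j$ on $I_1$, and at most $z_2+1-\alpha_j$ on $I_2$.

If $z_1>z_2+1$, the choice $\alpha_j:=0$ gives $Z(A)\le z_1\le\varphi(N)/2$.
If $z_2>z_1+1$, the choice $\alpha_j:=1$ gives $Z(A)\le z_2\le\varphi(N)/2$.
Otherwise $\alpha_j:=(z_2-z_1+1)/2$ belongs to $[0,1]$, and \eqref{eq:phi} gives
\[
Z(A)\le\frac{z_1+z_2+1}2\le\frac{\varphi(N_1+N_2)}2\le\frac{\varphi(N)}2. \qedhere
\]
\end{proof}

\subsection{Lower bound}
We define $N\times(N-1)$ matrices $B_N$ recursively.
The matrix $B_1$ has one row and no columns.
For $N\ge2$, let $p:=\lceil N/2\rceil$, $q:=\lfloor N/2\rfloor$, and
\[
B_N:=\begin{pmatrix}\mathbf{1}&B_p&O\\-\mathbf{1}&O&B_q\end{pmatrix},
\]
where $\mathbf 1$ is a column of ones and $O$ is a zero block.
The matrix $B_4$ is the example of~\cite[Lemma~1]{SK1}.

\begin{lemma}\label{lem:lower}
The matrix $B_N$ has no conflict cycle, and $Z(B_N)\ge\varphi(N)/2$.
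\end{lemma}
\begin{proof}
We use induction on $N$. The case $N=1$ is clear.
Let $N\ge2$.
A conflict cycle passes between the first $p$ rows and the last $q$ rows exactly when it uses the first column.
It must pass between them an even number of times, and it uses that column at most once.
Hence it lies within $B_p$ or within $B_q$, which is impossible by induction.

For any $\alpha$, one of the first $p$ rows has load at least $\alpha_1+Z(B_p)$, and one of the last $q$ rows has load at least $1-\alpha_1+Z(B_q)$.
Averaging, and using induction and the equality case of \eqref{eq:phi}, we obtain
\[
Z(B_N)\ge\frac{Z(B_p)+Z(B_q)+1}{2}\ge\frac{\varphi(N)}2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
Lemmas~\ref{lem:necessary} and~\ref{lem:upper} give the upper bound.
For $N:=\min\{m,n+1\}$, pad $B_N$ with zero rows and zero columns to size $m\times n$.
This preserves the index and creates no conflict cycle.
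By Lemmas~\ref{lem:path} and~\ref{lem:lower}, the padded matrix is universally connected and attains the bound.
\end{proof}

\section{Proof of Theorem \ref{thm:radius}}

\subsection{Small classes}
We change one class at a time, and apply the Ordering Lemma to the classes.

\begin{lemma}\label{lem:small}
If $\rho(A)\le r$, then $G_r(A,b)$ is connected for all $b$.
\end{lemma}
\begin{proof}
Let $s,t\in R(A,b)$, and choose $\sigma\in\{-1,1\}^{[n]}$ with $\sigma_j(t_j-s_j)\ge0$ for all $j$.
Let $W$ be the matrix with one column for each $\sigma$-class $C$, defined by
\[
w_{iC}:=\sum_{j\in C}a_{ij}(t_j-s_j)\qquad(i\in[m]).
\]

\begin{proposition}\label{prop:acyclic}
The digraph $\Gamma(W)$ has no directed cycle.
\end{proposition}
\begin{proof}
Suppose that $i_1\to C_1\to i_2\to\dots\to C_\lambda\to i_1$ is a directed cycle.
Then $w_{i_kC_k}<0<w_{i_{k+1}C_k}$ for all $k$, and $\lambda\ge2$.
For each $k$, there are thus columns $j,j'\in C_k$ such that $i_k\to j$ and $j'\to i_{k+1}$ are arcs of $\Gamma(A^\sigma)$.
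By the definition of a class, $j'$ can be reached from $j$ along directed cycles whose columns lie in $C_k$ (possibly $j=j'$).
We obtain a directed walk $P_k$ from $i_k$ to $i_{k+1}$ in $\Gamma(A^\sigma)$ all of whose columns lie in $C_k$.

The concatenation of $P_1,\dots,P_\lambda$ is a closed walk, so its arcs, counted with multiplicity, decompose into directed cycles.
The columns of each of these cycles lie in a single class.
Every arc is incident to exactly one column, and $C_1,\dots,C_\lambda$ are distinct.
Therefore the arcs of $P_1$ are exactly the arcs of those cycles whose columns lie in $C_1$.
It follows that $P_1$ enters each vertex as often as it leaves it.
This contradicts $i_1\ne i_2$.
\end{proof}

By Proposition~\ref{prop:acyclic}, we may order the classes as in Lemma~\ref{lem:order}.
Starting from $s$, for each class $C$ in turn, we replace $s_j$ by $t_j$ for all $j\in C$ at once.
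Each step changes at most $r$ coordinates.
As in Lemma~\ref{lem:path}, every intermediate vector $u$ satisfies $(Au)_i\ge\min\{(As)_i,(At)_i\}\ge b_i$ for all $i$.
Hence $s$ and $t$ are connected in $G_r(A,b)$.
\end{proof}

\subsection{Large classes}
Here we choose the magnitudes of the entries so that all variables of one class are forced to be equal.

\begin{lemma}\label{lem:large}
If $\rho(A)>r$, then there are a matrix $A'$ with $\sgn(A')=\sgn(A)$ and a vector $b$ such that $G_r(A',b)$ is not connected.
\end{lemma}
\begin{proof}
Let $C$ be a $\sigma$-class with $|C|>r$.
By negating columns, we may assume that $A^\sigma=A$.
Let $Q_1,\dots,Q_p$ be all the directed cycles of $\Gamma(A)$ whose columns lie in $C$.
Let $L_k$ be the $m\times n$ matrix whose $(i,j)$ entry is $\sgn(a_{ij})$ if an arc of $Q_k$ joins $i$ and $j$, and is $0$ otherwise.
Put
\[
L:=\sum_{k=1}^p(d+1)^kL_k .
\]

\begin{proposition}\label{prop:rigid}
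Let $x\in D^{[n]}$.
If $x$ is constant on $C$, then $Lx=0$.
Otherwise some entry of $Lx$ is at most $-1$.
\end{proposition}
\begin{proof}
We have $(L_kx)_i=x_j-x_{j'}$ if $Q_k$ contains $j\to i\to j'$, and $(L_kx)_i=0$ if $Q_k$ avoids $i$.
Thus the entries of $L_kx$ are integers in $[-d,d]$ with sum $0$.
They all vanish exactly when $x$ is constant on the columns of $Q_k$.
This proves the first claim.

Suppose that $x$ is not constant on $C$.
Since $C$ is a class, $(L_kx)_i\ne0$ for some $i$ and $k$.
Fix such an $i$, and take the least such $k$.
As $(L_kx)_i$ is not divisible by $d+1$, the integer $(Lx)_i$ is not divisible by $(d+1)^{k+1}$.
Hence $Lx$ is a nonzero integer vector whose entries have sum $0$, and the second claim follows.
\end{proof}

Define
\[
A':=L+\frac{1}{3dn}\sgn(A),\qquad b_i:=-\frac12\quad(i\in[m]).
\]
Every nonzero entry of $L$ has the sign of the corresponding entry of $A$, so $\sgn(A')=\sgn(A)$.
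For $x\in D^{[n]}$, the vectors $A'x$ and $Lx$ differ by at most $1/3$ in each entry.
By Proposition~\ref{prop:rigid}, $R(A',b)$ consists exactly of the vectors in $D^{[n]}$ that are constant on $C$.
Since $|C|>r$, no edge of $G_r(A',b)$ changes this constant.
The all-zero and all-one vectors therefore lie in different components.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
The number $\rho(A)$ depends only on $\sgn(A)$.
Thus Lemma~\ref{lem:small}, applied to each $A'$, gives one direction, and Lemma~\ref{lem:large} gives the other.
\end{proof}

For $r=1$, Theorem~\ref{thm:char} shows that the quantifier over $A'$ can be omitted.
For $r\ge2$ it cannot.
Let $A$ have $r+1$ columns and the two rows $\pm(1,\dots,1)$.
The choice $\sigma=(1,\dots,1,-1)$ shows that $\rho(A)=r+1$.
Nevertheless, every $G_2(A,b)$ is connected.
Indeed, let $s,t$ be distinct solutions.
If $s_j<t_j$ and $s_k>t_k$ for some $j,k$, we move both coordinates one unit toward $t$.
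Otherwise we move any one differing coordinate one unit toward $t$.
Both steps preserve feasibility.

\section{Proof of Theorem \ref{thm:alg}}
We use the following result of Gabow, Kaplan, and Tarjan~\cite[Section~3]{GKT}: given a graph and a perfect matching, one can decide in linear time whether it is the only perfect matching.

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The graph $H(A)$ and the matching $M$ can be built in $O(m+n+\nu)$ time.
By Lemmas~\ref{lem:necessary}, \ref{lem:path}, and~\ref{lem:matching}, testing whether $M$ is unique decides universal connectedness.
For (i), the path in Lemma~\ref{lem:path} requires one topological sort of a digraph of size $O(m+n+\nu)$, and no path from $s$ to $t$ is shorter than $\dist(s,t)$.

For (ii), we use recursion.
A system with no rows or no columns is solved directly.
Otherwise we find a split at some column $j$ in polynomial time, by finding a bridge as in Lemma~\ref{lem:split}.
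Negating the column $j$ and exchanging the parts if necessary, we assume that $|J_1|\le|J_2|$.
Fixing $x_j=\xi$ leaves two systems $S_1(\xi)$ and $S_2(\xi)$ on disjoint sets of variables.
Their matrices $A[I_1,J_1]$ and $A[I_2,J_2]$ have no conflict cycle.

Increasing $\xi$ preserves the feasibility of $S_1(\xi)$, and decreasing $\xi$ preserves that of $S_2(\xi)$.
A binary search with at most $\kappa$ recursive calls finds the least $\xi^*\in D$ for which $S_1(\xi^*)$ is feasible, together with a solution, or shows that there is none.
The whole system is feasible exactly when $\xi^*$ exists and $S_2(\xi^*)$ is feasible.
One further recursive call solves $S_2(\xi^*)$.

Put $c:=\log_2(\kappa+1)\ge1$.
We show by induction that the recursion tree has at most $(n+1)^c$ leaves.
Let $p:=|J_1|+1$ and $q:=|J_2|+1$, so that $p\le q$ and $p+q=n+1$.
The function $y\mapsto(p+y)^c-y^c$ is nondecreasing, so
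\[
(p+q)^c-q^c\ge(2^c-1)p^c=\kappa p^c .
\]
The number of leaves is therefore at most $\kappa p^c+q^c\le(n+1)^c$.
The tree has depth at most $n$, and each call can be prepared and processed in $(m+n)^{O(1)}$ time.
This proves (ii).
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:necessary}}
The argument is a condensed form of the one in~\cite{SK2}.
The projection $\pi$ below plays the role of the Expansion Lemma of~\cite{SK1}.

\begin{proof}
Let $(i_1,j_1,\dots,i_\lambda,j_\lambda)$ be a shortest conflict cycle, and let $I:=\{i_1,\dots,i_\lambda\}$.
Let $J$ be the set of columns having both a positive and a negative entry in the rows of $I$.
Then $j_1,\dots,j_\lambda\in J$.
By negating columns, we assume that $a_{ij}\le0$ for all $i\in I$ and $j\notin J$.
For $i\notin I$, put $b_i:=-d\sum_j|a_{ij}|$, so that these rows hold on all of $D^{[n]}$.

Let $\pi$ set all coordinates outside $J$ to zero.
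However we choose $b_i$ for $i\in I$, the map $\pi$ preserves feasibility and does not increase Hamming distances.
Let $R_0$ be the set of feasible solutions vanishing outside $J$.
Applying $\pi$ to a path shows that two vectors of $R_0$ connected in $G(A,b)$ are connected within $R_0$.
It thus suffices to arrange that $R_0$ contains two vectors, one of which has no neighbor in $R_0$.
We write $e_j$ for the $j$th unit vector.

\medskip
\noindent\textbf{Case 1 ($\lambda=2$).}
By negating columns in $J$, we assume that $a_{i_1j}>0>a_{i_2j}$ for all $j\in J$.
Choose distinct $k,\ell\in J$ with $a_{i_2k}\ge a_{i_2\ell}$, and put
\[
b_{i_1}:=\min\{a_{i_1k},a_{i_1\ell}\}>0,\qquad b_{i_2}:=a_{i_2\ell}.
\]
Then $e_k,e_\ell\in R_0$.
A neighbor of $e_\ell$ in $R_0$ would be either $0$, or $e_\ell+\xi e_j$ with $j\in J$ and $\xi\ge1$.
The former violates the row $i_1$, and the latter violates the row $i_2$.

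\medskip
\noindent\textbf{Case 2 ($\lambda\ge3$).}
We first show that $J=\{j_1,\dots,j_\lambda\}$.
Suppose that another column $j$ has opposite signs in two rows of $I$.
These rows divide the conflict cycle into two paths, and $j$ closes each of them into a conflict cycle.
The two lengths have sum $\lambda+2<2\lambda$, contradicting the minimality of $\lambda$.

By negating columns in $J$, we assume that $a_{i_kj_k}>0>a_{i_{k+1}j_k}$ for all $k$.
By Lemma~\ref{lem:shortest}, these are the only nonzero entries of $A[I,J]$.
Put
\[
b_{i_{k+1}}:=\min\{0,\ a_{i_{k+1}j_k}+a_{i_{k+1}j_{k+1}}\}\qquad(k\in[\lambda]).
\]
Then $0$ and $\sum_{j\in J}e_j$ belong to $R_0$.
A neighbor of $0$ in $R_0$ would have the form $\xi e_{j_k}$ with $\xi\ge1$.
This vector violates the row $i_{k+1}$, because $\xi a_{i_{k+1}j_k}\le a_{i_{k+1}j_k}<b_{i_{k+1}}$.

\medskip
In both cases $G(A,b)$ is not connected.
\end{proof}

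\end{document}
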